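\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}^d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\Run}{\textsc{Run}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Parameter-Free Zeroth-Order Optimization with a Learned Ellipsoid: Near-Optimal High-Accuracy Rates on Every Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Zeroth-Order Optimization with a Learned Ellipsoid}
\institute{}
\maketitle

\begin{abstract}
Ellipsoidal sampling can make zeroth-order optimization much faster than isotropic sampling, but someone has to supply the ellipsoid. We show that at high accuracy it can be learned, at the cost of a constant factor, on every convex body $X\subset\R^d$.

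Our method, PILOT-ES, receives only $X$ and the budget $T$. For convex $L$-Lipschitz sample losses and exact two-point evaluations, it reaches expected error $\varepsilon$ with $\mathcal{O}(\Psi^2/\varepsilon^2)+\tilde{\mathcal{O}}(d^3(LD_X/\varepsilon)^{4/3})$ oracle calls. Here $D_X$ is the diameter of $X$, and $\Psi$ is the least Gaussian width of $X$ under an ellipsoid that contains, in mean square, the gradient noise at an optimum. For $T\geqslant d^2$, the corresponding error $\Psi/\sqrt T$ is unavoidable in the worst case up to a power of $\log d$, even if the noise covariance is known.

The analogous statement for regret is false. There is a convex body on which, at every horizon $T\geqslant d$, not knowing the ellipsoid costs a factor $\tilde\Omega(d^{1/6})$ in regret, even with full gradient feedback.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:prob}
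\min_{x\in X} f(x)\triangleq\E_{\xi}[F(x;\xi)],
\end{equation}
where $X\subset\R^d$ is a convex body and each $F(\cdot;\xi)$ is convex and Lipschitz. One call to the stochastic zeroth-order (SZO) oracle evaluates a fresh sample $F(\cdot;\xi)$ at two chosen points.

Nesterov and Spokoiny~\cite{ns} analyzed random finite differences for this problem. Duchi et al.~\cite{djww} and Shamir~\cite{shamir} showed that the worst-case complexity in Euclidean geometry is of order $dL^2D_X^2/\varepsilon^2$. Akhavan et al.~\cite{acpt}, Janz et al.~\cite{janz} and Dorn et al.~\cite{dorn} proved upper or lower bounds for other norms, which are fixed in advance. The POEM method of Ren and Luo~\cite{poem} attains the Euclidean rate up to logarithms without knowing $L$.

Sholokhov and Rogozin~\cite{poemes} added ellipsoidal sampling to POEM. Their method, POEM-ES, takes a preconditioner as input and replaces $d$ by quantities computed from its spectrum. They suggest pilot sampling as a heuristic source of this matrix and leave online covariance learning open. Search distributions are also learned in evolution strategies and related methods~\cite{cma,asebo,lmrs}. We know of no result showing that a learned ellipsoid can compete with the best supplied one on a general domain.

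Two obstacles stand in the way. The best ellipsoid depends jointly on the shape of $X$ and on the law of the gradients. Moreover, for nonsmooth losses this law can change abruptly from one point to the next, even near an optimum. A pilot sample may therefore say little about the gradients met later.

We introduce PILOT-ES, which overcomes both. For a convex body $K$ and a standard Gaussian vector $z$, put
\begin{equation}\label{eq:psi}
w_K(\Sigma)\triangleq\E\max_{x\in K}\ip{x}{\Sigma^{1/2}z},\qquad
\Psi_K(H)\triangleq\inf_{\Sigma\succ0}w_K(\Sigma)\sqrt{\tr(\Sigma^{-1}H)}.
\end{equation}
Let $H_\star$ be the covariance of the stochastic subgradient at an optimum. Our main result, Theorem~\ref{thm:main}, is that PILOT-ES, given only $X$ and $T$, satisfies
\[
\E f(\hat x)-\min_X f\leqslant C\,\frac{\Psi_X(H_\star)}{\sqrt T}+C\,LD_X\Bigl(\frac{d^3\ln^2T}{T}\Bigr)^{3/4}.
\]
Once $T\geqslant d^9\ln^6T$, its error is $\mathcal{O}(w_X(\Sigma)/\sqrt T)$ simultaneously for every ellipsoid $\Sigma^{1/2}\B$ that contains the sample gradients (Corollary~\ref{cor:all}). A supporting lower bound, Theorem~\ref{thm:lower}, shows that in this range a method which is told $\Sigma$ gains at most logarithmic factors.

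Our second result, Theorem~\ref{thm:online}, rules out the natural route to such a guarantee. One would try to learn the matrix online, as full-matrix AdaGrad does on a ball~\cite{adagrad}, and convert a regret bound. We construct a body on which the required regret bound fails by a factor $\tilde\Omega(d^{1/6})$, however long the horizon.

The proof of Theorem~\ref{thm:main} uses the fact that the objective is fixed. We cut the domain until $f$ is nearly optimal at $2d$ points around the center of the inscribed ellipsoid. In those coordinates, the change in the gradient noise along the whole trajectory is controlled by the algorithm's own regret against that center (Lemma~\ref{lem:self}). A single pilot sample then suffices.

Several ingredients come from earlier work. Carmon et al.~\cite{cly} split the loss into a linear part at the optimum and a nonnegative remainder to study empirical risk minimization. Our cuts follow the inscribed ellipsoid method~\cite{tke}, and cuts based on noisy values appear in~\cite{afhkr}. The inner solver is follow-the-perturbed-leader~\cite{kv}, analyzed by Gaussian smoothing~\cite{alst,ch} and tuned as in AdaHedge~\cite{adahedge}. A Gaussian width optimized over designs also governs non-adaptive best-arm identification in linear bandits~\cite{mxj}.

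Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} contains its analysis and Section~\ref{sec:struct} the lower bounds and examples. Most proofs are in the appendices.

\begin{table}[t]
\centering
\caption{SZO complexity for Problem~\eqref{eq:prob}. Here $\Psi=\Psi_X(H_\star)\leqslant\sqrt d\,LD_X$, while $r$, $\kappa$ and $d^*$ are the rank, condition number and trace of the normalized preconditioner in~\cite{poemes}. The lower bound holds for small $\varepsilon$.}
\begin{tabular}{lcc}
\hline
Algorithm & Geometry supplied & SZO complexity\\
\hline\hline
TPBCO~\cite{shamir} & Euclidean, $L$ & $\mathcal{O}(dL^2D_X^2/\varepsilon^2)$\\
POEM~\cite{poem} & Euclidean & $\tilde{\mathcal{O}}(dL^2D_X^2/\varepsilon^2)$\\
POEM-ES~\cite{poemes} & aligned preconditioner & $\tilde{\mathcal{O}}((r^2\kappa+d^*)L^2D_X^2/\varepsilon^2)$\\
\textbf{PILOT-ES} & none & $\mathcal{O}(\Psi^2/\varepsilon^2)+\tilde{\mathcal{O}}(d^3(LD_X/\varepsilon)^{4/3})$\\
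\hline
Lower bound (Thm.~\ref{thm:lower}) & noise covariance & $\Omega(\Psi^2/(\varepsilon^2(1+\ln d)^7))$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its unit ball, $e_i$ for the coordinate vectors, and $\|u\|_S^2=u^\top Su$. The letters $c,C$ denote positive absolute constants that may change from line to line. The vector $z$ is always standard Gaussian, and $v$ is always uniform on the sphere of radius $\sqrt d$. For fixed $u$ and $s\geqslant0$,
\begin{equation}\label{eq:sphere}
\Pr(|\ip{v}{u}|>s\|u\|)\leqslant2e^{-s^2/2},\qquad
\E[\ip{v}{u}^2vv^\top]=\tfrac{d}{d+2}\bigl(\|u\|^2I+2uu^\top\bigr).
\end{equation}

The quantities in \eqref{eq:psi} increase with $K$. They are invariant under affine changes of coordinates, with $\Sigma$ and $H$ transforming as covariances of gradients. Adding independent Gaussians gives the first inequality below, and restricting the maximum to two points $x,x'\in K$ gives the second:
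\begin{equation}\label{eq:width}
w_K(\Sigma+\Sigma')\leqslant w_K(\Sigma)+w_K(\Sigma'),\qquad
\|x-x'\|_\Sigma\leqslant\sqrt{2\pi}\,w_K(\Sigma).
\end{equation}
\emph{John coordinates} of $K$ are affine coordinates in which its inscribed ellipsoid of largest volume is $\B$. We take $T\geqslant3$ and set
\[
\ell\triangleq\ln T,\qquad W\triangleq d\sqrt{2\ln(2d^2)},\qquad\alpha\triangleq\sqrt{d^3\ell^2/T}.
\]

\subsection{Problem Setting and Assumptions}

\begin{assumption}[Domain]\label{asm:dom}
The set $X$ is a known convex body, that is, a compact convex set with nonempty interior. We denote by $N$ the norm with unit ball $X-X$.
\end{assumption}

\begin{assumption}[Losses]\label{asm:loss}
Each $F(\cdot;\xi)$ is convex on $\R^d$, and each $F(x;\cdot)$ is integrable. There is an unknown $\Delta<\infty$ such that $|\ip{g}{u}|\leqslant\Delta N(u)$ for every $u$ and every subgradient $g$ of $F(\cdot;\xi)$ at a point of $X$.
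\end{assumption}

For $L$-Lipschitz losses on a domain of diameter $D_X$, one may take $\Delta=LD_X$.

\begin{assumption}[Oracle]\label{asm:oracle}
A call at $(x,x')$ draws an independent $\xi$ and returns the exact values $F(x;\xi)$ and $F(x';\xi)$.
\end{assumption}

Let $x_\star$ minimize $f$ on $X$, and put $f_\star=f(x_\star)$. Every subgradient of $f$ is the mean of a measurable selection of sample subgradients~\cite{rw}. Hence there is a selection $g_\star(\xi)\in\partial F(x_\star;\xi)$ whose mean $\bar g$ satisfies
\begin{equation}\label{eq:opt}
0\leqslant\ip{\bar g}{x-x_\star}\leqslant f(x)-f_\star\qquad(x\in X).
\end{equation}

\begin{definition}[Noise at the Optimum]
$H_\star$ is the covariance matrix of $g_\star(\xi)$. Our upper bounds hold for any choice of $x_\star$ and $g_\star$ satisfying \eqref{eq:opt}.
\end{definition}

\begin{definition}[Valid Preconditioner]
A matrix $\Sigma\succeq0$ is valid for $F$ if $|F(x;\xi)-F(x';\xi)|\leqslant\|x-x'\|_\Sigma$ for all $x,x',\xi$. Equivalently, all sample subgradients lie in $\Sigma^{1/2}\B$.
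\end{definition}

\subsection{Randomized Smoothing}

We use two smoothing radii, following Duchi et al.~\cite{djww}. Let $\nu=1/T$ and $\mu=T^{-9}/(16d^2)$. Let $\zeta$ be uniform on $\frac12\B$ in John coordinates of $X$. With $\omega=(\xi,\zeta)$, define
\[
\tilde F(x;\omega)\triangleq F((1-\nu)x+\nu\zeta;\xi),\qquad\tilde f\triangleq\E\tilde F.
\]
Then $|\tilde f-f|\leqslant\Delta/T$ on $X$, and one call yields a difference $\tilde F(x;\omega)-\tilde F(x';\omega)$. For fixed $x$, the gradient $G(x;\omega)$ of $\tilde F(\cdot;\omega)$ exists almost surely. Its mean $\nabla\tilde f(x)$ is a subgradient of $\tilde f$.

For $u\neq0$, put $\bar u=u/N(u)$ and $\check x=(1-\nu)x+\nu\zeta$. One call computes
\[
\Probe(x,u)\triangleq(1-\nu)N(u)\,\frac{F(\check x+\mu\bar u;\xi)-F(\check x-\mu\bar u;\xi)}{2\mu}.
\]

\begin{lemma}[Directional Probe]\label{lem:probe}
For $x\in X$, both query points lie in $X$, and $y=\Probe(x,u)$ satisfies
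\[
|y|\leqslant\Delta N(u),\qquad\E\bigl(y-\ip{G(x;\omega)}{u}\bigr)^2\leqslant T^{-8}\Delta^2N(u)^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:probe}.
\end{proof}

In John coordinates of any convex body $K\subseteq X$ we have $2\B\subseteq X-X$. Therefore, in those coordinates,
\begin{equation}\label{eq:bounded}
N(u)\leqslant\|u\|/2,\qquad\|G(x;\omega)\|\leqslant\Delta/2,\qquad\|g_\star(\xi)\|\leqslant\Delta/2.
\end{equation}

\section{PILOT-ES: Ellipsoidal Sampling with a Localized Pilot}\label{sec:alg}

The inner solver works on a body $K\subseteq X$ with a fixed matrix $\Sigma\succ0$. Let $s_K(\theta)$ be a measurable maximizer of $\ip{\theta}{x}$ over $K$, and let
\[
\Phi_\eta(\theta)\triangleq\E_z\max_{x\in K}\ip{\theta+\eta\Sigma^{1/2}z}{x}.
\]
The solver probes along $\Sigma^{-1/2}v$ and multiplies the result by $\Sigma^{1/2}v$. This is the estimator of~\cite{poemes} with the matrix inverted, so the probes are short in the directions where gradients are large.

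\begin{algorithm}[H]
\caption{$\Run(K,\Sigma,n)$}\label{alg:run}
\begin{algorithmic}[1]
\State $\theta_1=0$, \quad $\eta_1=0$
\For{$t=1,\dots,n$}
\State $x_t=\E_z\,s_K(\theta_t+\eta_t\Sigma^{1/2}z)$
\State draw $v_t$; \quad $y_t=\Probe(x_t,\Sigma^{-1/2}v_t)$; \quad $\tilde g_t=y_t\Sigma^{1/2}v_t$
\State $\theta_{t+1}=\theta_t-\tilde g_t$
\State $\delta_t=\Phi_{\eta_t}(\theta_{t+1})-\Phi_{\eta_t}(\theta_t)+\ip{\tilde g_t}{x_t}$; \quad $\eta_{t+1}=\eta_t+\delta_t/w_K(\Sigma)$
\EndFor
\State \textbf{Output:} $\frac1n\sum_{t}x_t$
\end{algorithmic}
\end{algorithm}

The full method has four stages. It finds a rough solution, cuts the domain, fits an ellipsoid to a pilot sample, and runs the solver with that ellipsoid. The fit is over the following set, defined in John coordinates of $K$:
\[
\mathcal S(K)\triangleq\{\Sigma:\ \Sigma\succeq W^{-2}I,\ w_K(\Sigma)\leqslant2\}.
\]
This set is compact, and it contains $W^{-2}I$ by Lemma~\ref{lem:john} below.

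\begin{algorithm}[H]
\caption{PILOT-ES}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $X$, $T$
\State $n=\lfloor T/4\rfloor$, \ $J=\lceil100d\ell\rceil+1$, \ $m=\lfloor n/(2J)\rfloor$, \ $k=\lfloor m/(2d)\rfloor$
\State \textbf{if} $k<2$ \textbf{then} output any point of $X$ and stop
\Statex \emph{Stage 1: rough solution}
\State $x^\circ=\Run(X,W^{-2}I,n)$ in John coordinates of $X$
\State $X^\circ=x^\circ+(X-x^\circ)/T$, \quad $K=X$
\Statex \emph{Stage 2: localization}
\Loop
\State pass to John coordinates of $K$, and let $P=\{\pm e_i/2:i\leqslant d\}$
\State for $p\in P$, let $E_p$ be the mean of $k$ samples of $\tilde F(p;\omega)-\tilde F(x^\circ;\omega)$
\State let $\hat p$ maximize $E_p$; \quad $\hat g=\frac1m\sum_{i=1}^my_iv_i$ with $y_i=\Probe(\hat p,v_i)$
\State let $M$ be the largest absolute value of a difference or probe in this round
\State $\tau=20\,dM\ell/\sqrt m$
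\If{$E_{\hat p}>2\tau$ and $\ip{\hat g}{x-\hat p}<0$ for all $x\in X^\circ$}
\State $K\gets\{x\in K:\ip{\hat g}{x-\hat p}\leqslant0\}$
\Else
\State leave the loop, keeping the current coordinates
\EndIf
\EndLoop
\Statex \emph{Stage 3: pilot sample at the center}
\State $\hat H=\frac1{2n}\sum_{i=1}^ny_i^2\bigl(\frac{d+2}{d}v_iv_i^\top-I\bigr)$ with fresh $v_i$ and $y_i=\Probe(0,v_i)$
\State $\hat\Sigma\in\argmin_{\Sigma\in\mathcal S(K)}\tr(\Sigma^{-1}\hat H)$
\Statex \emph{Stage 4: final run}
\State \textbf{Output:} $\hat x=\Run(K,\hat\Sigma,n)$
\end{algorithmic}
\end{algorithm}

The method uses no Lipschitz constant, norm or noise level, and all its queries are feasible. We count oracle calls only. John ellipsoids, Gaussian integrals and $\hat\Sigma$ are treated as exactly computable.

\section{Theoretical Analysis}\label{sec:theory}

We begin with the geometry of the cuts. We then state the probabilistic lemmas and combine them in the main theorem.

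\subsection{John Coordinates and Shallow Cuts}

The next lemma is a variant of classical facts~\cite{ball,tke}.

\begin{lemma}[Width and Volume Reduction]\label{lem:john}
Let $K$ be in John coordinates.
\begin{enumerate}
\item[(a)] $K$ lies in the convex hull of at most $2d^2$ points of norm $d$. Hence $w_K(I)\leqslant W$.
\item[(b)] If $\|g\|=1$, every ellipsoid in $\{x\in K:\ip{g}{x}\leqslant1/2\}$ has volume at most $e^{-1/100}\vol(\B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
John's theorem gives at most $d(d+3)/2$ unit vectors $u_i$ and weights $c_i>0$ with $\sum c_iu_i=0$, $\sum c_iu_iu_i^\top=I$ and $\ip{x}{u_i}\leqslant1$ on $K$. Each $x\in K$ equals $\sum c_i(1-\ip{x}{u_i})(-u_i)$, and the coefficients are nonnegative with sum $d$. So $K\subseteq\conv\{-du_i\}$, and the Gaussian maximal inequality gives (a).

For (b), let $a+A\B\subseteq K$ with $A\succ0$ and $\det A>e^{-1/100}$. The numbers $s_i=1-\ip{a+Au_i}{u_i}$ are nonnegative, and $\sum c_is_i=d-\tr A$. The eigenvalues $\lambda_j$ of $A$ therefore satisfy
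\[
\sum_j(\lambda_j-1-\ln\lambda_j)+\sum_ic_is_i=-\ln\det A<0.01.
\]
All terms are nonnegative, so $\lambda_j\leqslant1.4$. On this range $\lambda-1-\ln\lambda\geqslant(\lambda-1)^2/4$, whence $\|A-I\|_F\leqslant0.2$. Next,
\[
a=\sum c_i\ip{a}{u_i}u_i=-\sum c_is_iu_i-\sum c_i\ip{u_i}{(A-I)u_i}u_i.
\]
Since $\|\sum c_it_iu_i\|^2\leqslant\sum c_it_i^2$ for all reals $t_i$, we get $\|a\|\leqslant0.01+\|A-I\|_F\leqslant0.21$. The maximum of $\ip{g}{x}$ on the ellipsoid is $\ip{g}{a}+\|Ag\|\geqslant0.59$, which exceeds $1/2$.\qed
\end{proof}

Stage 2 always keeps $X^\circ$, a copy of $X$ scaled by $1/T$. By part (b) it makes at most $100d\ell$ cuts, so it ends within $J$ rounds. Thus PILOT-ES makes at most $T$ calls.

\subsection{Key Lemmas}

The first lemma bounds the regret of the inner solver by the gradients it actually meets.

\begin{lemma}[Regret with a Fixed Ellipsoid]\label{lem:regret}
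Run Algorithm~\ref{alg:run} with any bounded feedback $y_t=\ip{G_t}{\Sigma^{-1/2}v_t}+\epsilon_t$. Suppose that $v_t$ is independent of the pair formed by $G_t$ and the earlier rounds, and that $\E\epsilon_t^2\leqslant\beta^2$. Then, for every $x\in K$,
\[
\E\sum_{t=1}^n\ip{G_t}{x_t-x}\leqslant C\,w_K(\Sigma)\Bigl[\Bigl(\E\sum_{t=1}^n\|G_t\|^2_{\Sigma^{-1}}\Bigr)^{1/2}+n\sqrt d\,\beta\Bigr].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

For the remaining lemmas assume $T\geqslant C_0d^3\ell^2$, where $C_0$ is a large absolute constant. Then $\alpha\leqslant1$, $k\geqslant2$ and $m\geqslant cT/(d\ell)$. If $\Sigma\in\mathcal S(K)$, Lemma~\ref{lem:probe} and \eqref{eq:bounded} allow $G_t=G(x_t;\omega_t)$ and $\beta=T^{-4}\Delta W\sqrt d$. Lemma~\ref{lem:regret} then gives, for every $x\in K$,
\begin{equation}\label{eq:run}
\frac1n\E\sum_t\ip{\nabla\tilde f(x_t)}{x_t-x}\leqslant C\sqrt{\frac VT}+\frac{C\Delta}T,\qquad
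V\triangleq\frac1n\E\sum_t\|G_t\|_{\Sigma^{-1}}^2.
\end{equation}

From now on $K$, $P$ and the coordinates are those at the end of Stage 2. Define
\[
\gamma\triangleq\frac\Delta T+\max_{p\in P}f(p)-f_\star.
\]
Localization makes $\gamma$ small while retaining a much more accurate point in $K$.

\begin{lemma}[Localization]\label{lem:local}
We have $\E\gamma\leqslant C\Delta\ell\alpha$ and $\E[\min_Kf-f_\star]\leqslant C\Delta\alpha^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The objective may still be large and steep on most of $K$. The next lemma is the central step. It says that wherever the sample gradient differs much from the noise at the optimum, the mean gradient points away from the center $0$.

\begin{lemma}[Self-Bounding Gradient Noise]\label{lem:self}
Condition on Stages 1 and 2. For $x\in K$, let $q(x;\omega)=G(x;\omega)-(1-\nu)(g_\star(\xi)-\bar g)$. Then
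\[
\E_\omega\|q(x;\omega)\|^2\leqslant d\Delta\bigl(4\ip{\nabla\tilde f(x)}{x}+14\gamma\bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:self}.
\end{proof}

Averaged over the iterates, the inner product on the right is exactly what \eqref{eq:run} bounds with comparator $0$. At the center it vanishes, so the pilot sample sees essentially $H_\star$.

\begin{lemma}[Quality of the Pilot Ellipsoid]\label{lem:pilot}
We have $\E\tr(\hat\Sigma^{-1}H_\star)\leqslant C\Psi_X(H_\star)^2+C\Delta^2T\alpha^3$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pilot}.
\end{proof}

\begin{theorem}[Convergence of PILOT-ES]\label{thm:main}
Under Assumptions~\ref{asm:dom}--\ref{asm:oracle}, for every $T\geqslant3$, Algorithm~\ref{alg:main} makes at most $T$ oracle calls and returns $\hat x\in X$ with
\[
\boxed{\E f(\hat x)-f_\star\leqslant C\,\frac{\Psi_X(H_\star)}{\sqrt T}+C\,\Delta\Bigl(\frac{d^3\ln^2T}{T}\Bigr)^{3/4}}
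\]
for an absolute constant $C$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Competing with Every Preconditioner]\label{cor:all}
If, in addition, $T\geqslant d^9\ln^6T$, then
\[
\E f(\hat x)-f_\star\leqslant\frac C{\sqrt T}\inf\{w_X(\Sigma):\Sigma\text{ is valid for }F\}.
\]
\end{corollary}
\begin{proof}
For a valid $\Sigma$ and $t>0$ we have $\tr((\Sigma+tI)^{-1}H_\star)\leqslant1$. Letting $t\to0$ gives $\Psi_X(H_\star)\leqslant w_X(\Sigma)$. By \eqref{eq:width}, Assumption~\ref{asm:loss} holds with $\Delta=\sqrt{2\pi}\,w_X(\Sigma)$. Finally, the condition on $T$ says that $\alpha^{3/2}\leqslant T^{-1/2}$.\qed
\end{proof}

\section{Structural Limits of Learning the Geometry}\label{sec:struct}

\subsection{The Value of a Supplied Preconditioner}

We first check that the benchmarks above are the right ones. Put $\lambda=1+\ln d$. Let $\Lambda=\lambda$ if $X$ is centrally symmetric, and $\Lambda=\lambda^{7/2}$ otherwise.

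\begin{theorem}[Lower Bound with Known Geometry]\label{thm:lower}
Let $X$ be a convex body and $T\geqslant\max\{3,d^2\}$. Consider any randomized algorithm that makes $T$ adaptive two-point calls anywhere in $\R^d$ and returns $\hat x\in X$. It may know the matrix $H$ or $\Sigma$ below.
\begin{enumerate}
\item[(a)] For every $H\succ0$ there is an instance with $H_\star\preceq H$ and $\Delta\leqslant C\Psi_X(H)\sqrt{\ln T}$ on which $\E f(\hat x)-f_\star\geqslant c\,\Psi_X(H)/(\Lambda\sqrt T)$.
\item[(b)] For every $\Sigma\succ0$ there is an instance for which $\Sigma$ is valid and on which $\E f(\hat x)-f_\star\geqslant c\,w_X(\Sigma)/(\Lambda\sqrt{T\ln T})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{The Price of Online Covariance Learning}

In online linear optimization, the learner plays $x_t\in X$ against a sequence $g_1,\dots,g_T$ fixed in advance. Its regret is $\max_{x\in X}\E\sum_t\ip{g_t}{x_t-x}$. Suppose that it knows a matrix $\Sigma\succ0$ with all $g_t\in\Sigma^{1/2}\B$. By Lemma~\ref{lem:regret}, it can then achieve regret $Cw_X(\Sigma)\sqrt T$ from two function values per round. Without $\Sigma$, even full gradients do not suffice.

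\begin{theorem}[No Regret Analogue of Corollary~\ref{cor:all}]\label{thm:online}
For every sufficiently large $d$ there is a symmetric convex body $X\subset\R^d$ with the following property. For every $T\geqslant d$ and every randomized learner that sees $g_t$ after round $t$, there are $\Sigma\succ0$ and $g_1,\dots,g_T\in\Sigma^{1/2}\B$ on which the regret is at least
\[
\frac{c\,d^{1/6}}{\ln^{3/2}d}\;w_X(\Sigma)\sqrt T.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:online}.
\end{proof}

The closest result we know is due to Foster et al.~\cite{zigzag}, who relate regret bounds by empirical Rademacher complexity to martingale decoupling. Our construction combines a random tree with the dyadic factorization of prefix sums, familiar from private counting~\cite{dnpr}.

\subsection{Examples}

Each bound below follows from an explicit choice of $\Sigma$ in \eqref{eq:psi}, taking limits when $\Sigma$ is singular. PILOT-ES does not need to be told which case applies.

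\begin{itemize}
\item \textbf{Euclidean ball.} For $X=\B$, the choice $\Sigma=H^{1/2}$ gives $\Psi_X(H)\leqslant\tr H^{1/2}$.
\item \textbf{Cube.} For $X=[-1,1]^d$, the choice $\Sigma=\operatorname{diag}(H_{ii}^{2/3})$ gives $\Psi_X(H)\leqslant(\sum_iH_{ii}^{1/3})^{3/2}$.
\item \textbf{Unknown subspace.} If the sample gradients have norm at most $L$ and lie in an $r$-dimensional subspace, the leading term is $rL^2D_X^2/\varepsilon^2$ on every $X$. Take $\Sigma$ to be $L^2$ times the projector.
\item \textbf{Spectral-norm ball.} Let $X$ be the unit ball of the spectral norm on $p\times p$ matrices. Suppose that the sample gradients have Frobenius norm at most $1$ and columns in an unknown $r$-dimensional subspace. The projector gives the leading term $r^2p/\varepsilon^2$, whereas $w_X(I)^2$ is of order $p^3$.
\end{itemize}

\begin{remark}
POEM-ES requires only the gradients of the mean $f$ to lie in the supplied subspace. When the subspace is unknown, this condition alone cannot help. Every linear objective satisfies it with $r=1$, and linear objectives already need order $d/\varepsilon^2$ calls on the ball~\cite{djww}.
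\end{remark}

\section{Conclusion}

For two-point stochastic convex optimization on any convex body, a learned ellipsoid matches the guarantee of the best supplied one once the budget exceeds $d^9\ln^6T$. In that range, supplying the ellipsoid helps by at most logarithmic factors. For regret, it can help by a power of $d$ at all horizons $T\geqslant d$.

We do not claim that the lower-order term in Theorem~\ref{thm:main} or the exponent $1/6$ in Theorem~\ref{thm:online} is optimal. Unlike POEM and POEM-ES, our method uses very small difference steps and so relies on exact function values. A version that tolerates evaluation errors and has a low cost per iteration remains to be found.

\appendix

\section{Proofs of the Key Lemmas}

\subsection{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

Work in John coordinates of $X$, where $\|\bar u\|\leqslant2d$. The query points are $(1-\nu)x+\nu(\zeta\pm\mu\bar u/\nu)$, and $\|\zeta\pm\mu\bar u/\nu\|<1$. So they lie in $X$, and Assumption~\ref{asm:loss} bounds $|y|$.

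Fix $\xi$ and let $\phi=\ip{\nabla F(\cdot;\xi)}{\bar u}$. This function is defined almost everywhere and is bounded by $\Delta$ on $X$. By convexity, both $\phi(\check x)$ and the difference quotient lie in the interval $[\phi(\check x-\mu\bar u),\phi(\check x+\mu\bar u)]$.

The points $\check x\pm\mu\bar u$ are uniform on balls of radius $\nu/2$ whose centers are at most $4d\mu$ apart. Their total variation distance is at most $1-(1-4d\mu/\nu)^d\leqslant4d^2\mu/\nu$. The interval thus has length at most $2\Delta$ and expected length at most $8\Delta d^2\mu/\nu$. Its expected squared length is at most $16\Delta^2d^2\mu/\nu=T^{-8}\Delta^2$.\qed

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

After the substitution $x\mapsto\Sigma^{1/2}x$ we may assume $\Sigma=I$. Write $w=w_K(I)$ and $h(\theta)=\max_{x\in K}\ip{\theta}{x}$. By \eqref{eq:width}, $K$ has diameter at most $\sqrt{2\pi}\,w$.

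\paragraph{The potential.}
The point $x_t$ is a subgradient of $\Phi_{\eta_t}$ at $\theta_t$, so $\delta_t\geqslant0$. Since $h$ is sublinear,
\begin{equation}\label{eq:eta}
\Phi_{\eta'}\leqslant\Phi_\eta+(\eta'-\eta)w\qquad(\eta'\geqslant\eta).
\end{equation}
Hence $\Phi_{\eta_{t+1}}(\theta_{t+1})\leqslant\Phi_{\eta_t}(\theta_t)-\ip{\tilde g_t}{x_t}+2\delta_t$. Sum over $t$, and use $\Phi_0(0)=0$ and $\Phi_\eta(\theta)\geqslant\ip{\theta}{x}$. This gives the first relation below, and the update of $\eta_t$ gives the second:
\begin{equation}\label{eq:path}
\sum_t\ip{\tilde g_t}{x_t-x}\leqslant2w\,\eta_{n+1},\qquad
\eta_{n+1}^2=\sum_t\Bigl(\frac{2\eta_t\delta_t}w+\frac{\delta_t^2}{w^2}\Bigr).
\end{equation}

\paragraph{Second differences.}
Fix $\theta$ and $\eta>0$. Gaussian integration by parts gives
\begin{equation}\label{eq:hess}
\nabla^2\Phi_\eta(\theta)=\eta^{-1}\E[s_K(\theta+\eta z)z^\top].
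\end{equation}
This matrix is positive semidefinite and has trace at most $\E h(z)/\eta=w/\eta$. Its Frobenius norm is therefore at most $w/\eta$ as well. Let
\[
Q(u)=\Phi_\eta(\theta+u)+\Phi_\eta(\theta-u)-2\Phi_\eta(\theta).
\]
The function $Q$ is even and convex, and $0\leqslant Q(u)\leqslant w\|u\|^2/\eta$.

Put $\varphi(z)=Q(sz)$ for $s>0$. By \eqref{eq:eta},
\[
\E\varphi=2\bigl(\Phi_{\sqrt{\eta^2+s^2}}(\theta)-\Phi_\eta(\theta)\bigr)\leqslant s^2w/\eta.
\]
As $\varphi$ is even, $\E\nabla\varphi=0$. Two applications of the Gaussian Poincar\'e inequality give $\operatorname{Var}\varphi\leqslant\E\|\nabla^2\varphi\|_F^2\leqslant(2s^2w/\eta)^2$. So $(\E Q(sz)^2)^{1/2}\leqslant3s^2w/\eta$.

We can write $z=Rv$ with $R$ independent of $v$ and $\E R\geqslant1/2$. By Jensen's inequality, $\E\chi(v)\leqslant\E\chi(2z)$ for every even convex $\chi$. Thus $(\E Q(sv)^2)^{1/2}\leqslant12s^2w/\eta$. For a fixed vector $G$, split according to the size of $\ip{G}{v}$ and apply Cauchy--Schwarz and \eqref{eq:sphere}:
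\begin{align*}
\E Q(2\ip{G}{v}v)&\leqslant\sum_{j\geqslant0}\Pr\bigl(|\ip{G}{v}|>j\|G\|\bigr)^{1/2}\bigl(\E Q(2(j+1)\|G\|v)^2\bigr)^{1/2}\\
&\leqslant C\|G\|^2w/\eta.
\end{align*}

\paragraph{The two terms in \eqref{eq:path}.}
If $\eta_t>0$, take $(\theta,\eta)=(\theta_t,\eta_t)$. Convexity gives
\[
\delta_t\leqslant Q(y_tv_t)\leqslant\tfrac12Q(2\ip{G_t}{v_t}v_t)+\tfrac12Q(2\epsilon_tv_t).
\]
It follows that $\E[\eta_t\delta_t]\leqslant Cw(\E\|G_t\|^2+d\beta^2)$.

We also have $\delta_t\leqslant|y_t|\bar h(v_t)$, where $\bar h(u)=h(u)+h(-u)$. The seminorm $\bar h$ has Gaussian mean $2w$ and Lipschitz constant at most $\sqrt{2\pi}\,w$. Gaussian concentration and the comparison of $v$ with $z$ give $\E\bar h(v)^4\leqslant Cw^4$. Moreover $\bar h(v)\leqslant Cw\sqrt d$ always. Hence $\E\delta_t^2\leqslant Cw^2(\E\|G_t\|^2+d\beta^2)$.

Together these bounds give $\E\eta_{n+1}^2\leqslant C\sum_t(\E\|G_t\|^2+d\beta^2)$. Finally, since $\E vv^\top=I$,
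\[
\bigl|\E\ip{\tilde g_t-G_t}{x_t-x}\bigr|=\bigl|\E\,\epsilon_t\ip{v_t}{x_t-x}\bigr|\leqslant Cw\sqrt d\,\beta.
\]
Taking expectations in \eqref{eq:path} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

In Stage 1 we have $V\leqslant W^2\Delta^2$ by \eqref{eq:bounded}. So \eqref{eq:run} and convexity give
\begin{equation}\label{eq:rough}
\E f(x^\circ)-f_\star\leqslant CW\Delta/\sqrt T\leqslant C\Delta\alpha.
\end{equation}

\paragraph{Accuracy of one round.}
We use the empirical Bernstein inequality~\cite[Theorem 4]{mp}, with the sample variance bounded by twice the largest square. For $j\geqslant2$ i.i.d.\ variables with $|Z_i|\leqslant B$, with probability at least $1-4T^{-4}$,
\begin{equation}\label{eq:bern}
\Bigl|\frac1j\sum_iZ_i-\E Z_1\Bigr|\leqslant4\max_i|Z_i|\sqrt{\ell/j}+38B\ell/j.
\end{equation}
Fix a round of Stage 2 and condition on the past. In this paragraph and the next, $K$ and $P$ refer to that round. First apply \eqref{eq:bern} to each $E_p$, with $B=\Delta$ and $j=k\geqslant m/(4d)$.

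Next condition on $\hat p$ as well. For each of the at most $2d^2$ points $a$ from Lemma~\ref{lem:john}(a), apply \eqref{eq:bern} to $Z_i=y_i\ip{v_i}{a-\hat p}$. Here $\|a-\hat p\|\leqslant3d/2$, so we may take $B=d^2\Delta$. By \eqref{eq:sphere}, $\max_i|Z_i|\leqslant\frac32dM\sqrt{8\ell}$ except with probability $2mT^{-4}$. By Lemma~\ref{lem:probe}, $\E Z_1$ is within $d^2\Delta T^{-4}$ of $\ip{\nabla\tilde f(\hat p)}{a-\hat p}$.

Put $b=C_1d^2\Delta\ell/m$ for a large absolute constant $C_1$. Then $\Delta/T\leqslant b\leqslant C\Delta\alpha^2$. Passing to the convex hull of the points $a$, we obtain
\begin{align}
|E_p-\tilde f(p)+\tilde f(x^\circ)|&\leqslant\tau+b\qquad(p\in P),\label{eq:val}\\
|\ip{\hat g-\nabla\tilde f(\hat p)}{x-\hat p}|&\leqslant\tau+b\qquad(x\in K).\label{eq:grad}
\end{align}
By \eqref{eq:sphere}, Lemma~\ref{lem:probe} and Chebyshev's inequality, each probe is at most $4\Delta\sqrt\ell$ in absolute value except with probability $3T^{-4}$. When this holds for all probes, $\tau\leqslant C\Delta\ell\alpha$. Since $Jm\leqslant T$ and $d^2\leqslant T$, all these statements hold in all rounds on an event $\mathcal E$ of probability at least $1-C/T^2$.

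\paragraph{An accurate point survives.}
Work on $\mathcal E$. If a round makes a cut, \eqref{eq:val} gives $\tilde f(\hat p)>\tilde f(x^\circ)+\tau-b$. A point $x$ removed by the cut has $\ip{\hat g}{x-\hat p}>0$. By convexity and \eqref{eq:grad},
\[
\tilde f(x)\geqslant\tilde f(\hat p)-\tau-b>\tilde f(x^\circ)-2b.
\]
So either $x_\star$ is never removed, or $\tilde f(x^\circ)\leqslant\tilde f(x_\star)+2b$. The point $x^\circ$ is never removed. In both cases the final body satisfies $\min_Kf-f_\star\leqslant4b$.

\paragraph{The test points are nearly optimal.}
In the last round, either $E_{\hat p}\leqslant2\tau$, or some $x\in X^\circ\subseteq K$ has $\ip{\hat g}{x-\hat p}\geqslant0$. In the second case, \eqref{eq:grad} gives
\[
\tilde f(\hat p)\leqslant\tilde f(x)+\tau+b\leqslant\tilde f(x^\circ)+\tau+2b.
\]
By \eqref{eq:val}, $E_{\hat p}\leqslant2\tau+3b$ in both cases. As $\hat p$ maximizes $E_p$, every $p\in P$ has $\tilde f(p)\leqslant\tilde f(x^\circ)+3\tau+4b$. Therefore $\gamma\leqslant f(x^\circ)-f_\star+C\Delta\ell\alpha$ on $\mathcal E$.

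Outside $\mathcal E$, both quantities in the lemma are at most $2\Delta$. Taking expectations and using \eqref{eq:rough} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:self}}\label{app:self}

Define
\begin{align*}
R(x;\xi)&=F(x;\xi)-F(x_\star;\xi)-\ip{g_\star(\xi)}{x-x_\star},\\
\tilde R(x;\omega)&=R((1-\nu)x+\nu\zeta;\xi).
\end{align*}
The function $\tilde R(\cdot;\omega)$ is convex and nonnegative. By \eqref{eq:opt}, $\E\tilde R(p;\omega)\leqslant\tilde f(p)-f_\star\leqslant\gamma$ for $p\in P$.

Its gradient at $x$ is $r=G(x;\omega)-(1-\nu)g_\star(\xi)$. For every $p$,
\[
\tilde R(p;\omega)\geqslant\tilde R(x;\omega)+\ip{r}{p-x}\geqslant\ip{r}{p}-\ip{r}{x}.
\]
Choosing $p=\pm e_i/2$ with the sign of $r_i$ gives
\[
|r_i|/2\leqslant\ip{r}{x}+\tilde R(e_i/2;\omega)+\tilde R(-e_i/2;\omega).
\]
The center $0$ is the midpoint of two test points, so $f(0)-f_\star\leqslant\gamma$. By \eqref{eq:opt},
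\[
-\ip{\bar g}{x}=\ip{\bar g}{0-x_\star}-\ip{\bar g}{x-x_\star}\leqslant\gamma.
\]
Hence $\E\ip{r}{x}\leqslant\ip{\nabla\tilde f(x)}{x}+\gamma$, and so $\E|r_i|\leqslant2\ip{\nabla\tilde f(x)}{x}+6\gamma$. Since $|r_i|\leqslant\Delta$ by \eqref{eq:bounded},
\[
\E\|r\|^2\leqslant d\Delta\bigl(2\ip{\nabla\tilde f(x)}{x}+6\gamma\bigr).
\]
The coordinate $\bar g_i$ is the difference of the two numbers $\ip{\bar g}{\pm e_i/2-x_\star}$, both of which lie in $[0,\gamma]$. Together with \eqref{eq:bounded}, this gives $\|\bar g\|^2\leqslant d\Delta\gamma$. The lemma follows from $q=r+(1-\nu)\bar g$.\qed

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

Condition on Stages 1 and 2, and let $H_0=\E[G(0;\omega)G(0;\omega)^\top]$. Suppose first that each $y_i$ is replaced by $\ip{G(0;\omega_i)}{v_i}$. By \eqref{eq:sphere}, $\hat H$ is then an average of $n$ independent matrices with mean $H_0$. Each has Frobenius norm at most $2dy_i^2$, and $\E y_i^4\leqslant3\Delta^4$. By Lemma~\ref{lem:probe}, the replacement changes $\hat H$ by at most $Cd^2\Delta^2T^{-4}$ in expected Frobenius norm. Thus $\E\|\hat H-H_0\|_F\leqslant Cd\Delta^2/\sqrt T$.

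Every $\Sigma\in\mathcal S(K)$ has $\Sigma^{-1}\preceq W^2I$, so $\|\Sigma^{-1}\|_F\leqslant W^2\sqrt d$. Consequently
\[
\E\tr(\hat\Sigma^{-1}H_0)\leqslant\min_{\Sigma\in\mathcal S(K)}\tr(\Sigma^{-1}H_0)+CW^2d^{3/2}\Delta^2/\sqrt T.
\]
Lemma~\ref{lem:self} at $x=0$ gives $\E\|q(0;\omega)\|^2\leqslant14d\Delta\gamma$. So for every $\Sigma\in\mathcal S(K)$, each of $\tr(\Sigma^{-1}H_0)$ and $\tr(\Sigma^{-1}H_\star)$ is at most $C$ times the other plus $CW^2d\Delta\gamma$.

Take any $\Sigma_0\succ0$, scaled so that $w_X(\Sigma_0)=1$. By \eqref{eq:width} and Lemma~\ref{lem:john}(a), the matrix $\Sigma_0+W^{-2}I$ belongs to $\mathcal S(K)$. Its inverse is at most $\Sigma_0^{-1}$. Hence $\min_{\mathcal S(K)}\tr(\Sigma^{-1}H_\star)\leqslant\Psi_X(H_\star)^2$. Combining these facts and removing the conditioning,
\[
\E\tr(\hat\Sigma^{-1}H_\star)\leqslant C\Psi_X(H_\star)^2+CW^2d\Delta\bigl(\E\gamma+\Delta\sqrt{d/T}\bigr).
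\]
It remains to use Lemma~\ref{lem:local} and the bound
\begin{equation}\label{eq:W}
W^2d\leqslant Cd^3\ell=CT\alpha^2/\ell.
\end{equation}
This proves the lemma.\qed

\section{Convergence of PILOT-ES}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every point of $X$ has error at most $\Delta$, so the bound is trivial if $T<C_0d^3\ell^2$. Assume otherwise, and write $\Psi=\Psi_X(H_\star)$.

Let $x_t$ and $G_t$ be the iterates and sample gradients of Stage 4. Put
\[
V=\frac1n\E\sum_t\|G_t\|^2_{\hat\Sigma^{-1}}\leqslant W^2\Delta^2,
\]
with the expectation taken over all four stages. Apply \eqref{eq:run} conditionally on Stages 1--3 and then use Jensen's inequality. It follows that \eqref{eq:run} holds with this $V$ for any comparator $x\in K$ determined by those stages.

By Lemma~\ref{lem:self} and $\hat\Sigma^{-1}\preceq W^2I$,
\[
V\leqslant2\,\E\tr(\hat\Sigma^{-1}H_\star)+2W^2d\Delta\Bigl(\frac4n\E\sum_t\ip{\nabla\tilde f(x_t)}{x_t}+14\,\E\gamma\Bigr).
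\]
Bound the sum by \eqref{eq:run} with comparator $0$. Then insert Lemmas~\ref{lem:local} and~\ref{lem:pilot} and the bound \eqref{eq:W}:
\begin{align*}
V&\leqslant C\Psi^2+C\Delta^2T\alpha^3+C\Delta\alpha^2\sqrt{TV}\\
&\leqslant C\Psi^2+C\Delta^2T\alpha^3+C\Delta^2T\alpha^4+V/2.
\end{align*}
As $\alpha\leqslant1$, we conclude that $\sqrt{V/T}\leqslant C\Psi/\sqrt T+C\Delta\alpha^{3/2}$.

Now apply \eqref{eq:run} again, with a minimizer of $f$ on $K$ as comparator. By convexity, the bound $|\tilde f-f|\leqslant\Delta/T$ and Lemma~\ref{lem:local},
\[
\E f(\hat x)-f_\star\leqslant C\sqrt{V/T}+C\Delta/T+C\Delta\alpha^2\leqslant C\Psi/\sqrt T+C\Delta\alpha^{3/2}.
\]
The number of calls was bounded after Lemma~\ref{lem:john}.\qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Normalization.}
For (b), choose coordinates with $\Sigma=I$. Put $w=w_X(I)$ and define
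\begin{equation}\label{eq:H}
H=w^{-1}\E[s_X(z)z^\top].
\end{equation}
By \eqref{eq:hess}, $H\succeq0$ and $\tr H=1$.

For (a), the infimum defining $\Psi_X(H)$ is attained at some $\Sigma$ with $\tr(\Sigma^{-1}H)=1$. Indeed, this constraint forces $\Sigma\succeq H$, and $w_X(\Sigma)\to\infty$ as $\|\Sigma\|\to\infty$. Choose coordinates with $\Sigma=I$, so that $\Psi_X(H)=w$. Differentiating along $\Sigma^{1/2}=I+tA$ for symmetric $A$ shows that \eqref{eq:H} holds. One construction will therefore serve both parts.

\paragraph{A cube in a projection of $X$.}
We claim that there are orthonormal vectors $u_1,\dots,u_k$, weights $p_j\geqslant1/(2d)$ with $\frac12\leqslant\sum p_j\leqslant1$, a point $a\in\R^k$ and a number $\rho\geqslant cw/\Lambda$ such that
\begin{equation}\label{eq:cube}
a+\rho\,(\sigma_jp_j^{3/2})_{j\leqslant k}\in\bigl\{(\ip{H^{1/2}u_j}{x})_{j\leqslant k}:x\in X\bigr\}
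\end{equation}
for at least $7/8$ of the sign vectors $\sigma\in\{\pm1\}^k$.

We use three facts from~\cite[Chapters 1--3]{pisier}.
\begin{enumerate}
\item[(i)] ($K$-convexity.) If $\phi:\R^d\to\R^d$ takes values in the unit ball of a norm $N$ and $B=\E[\phi(z)z^\top]$, then $\E N(Bz)\leqslant C\lambda$.
\item[(ii)] ($\ell$-position.) For a symmetric convex body $Y\subset\R^n$ there is $A\succ0$ with $\E\|Az\|_Y\leqslant1$ and $w_{A^{-1}Y}(I)\leqslant Cn(1+\ln n)$.
\item[(iii)] (Urysohn.) Every convex body $Y\subset\R^n$ has $\vol(Y)^{1/n}\leqslant Cw_Y(I)/n$.
\end{enumerate}
We also use the contraction principle: $\E\|\sum t_j\sigma_jy_j\|\leqslant\sqrt{\pi/2}\,\E\|\sum z_jy_j\|$ for any norm, vectors $y_j$ and $|t_j|\leqslant1$.

Apply (i) to $\phi(z)=s_X(z)-x_0$ with $x_0\in X$. This gives $\E N(wHz)\leqslant C\lambda$. Rotate so that $H=\operatorname{diag}(h_1,\dots,h_d)$ with $h_1\geqslant\dots\geqslant h_d$.

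Suppose first that $X$ is symmetric, and center it at $0$. Take $u_j=e_j$ and $p_j=h_j$ for all $j$ with $h_j\geqslant1/(2d)$. By contraction and Markov's inequality, $(cw/\lambda)\sum_j\sigma_jh_je_j\in X$ for $7/8$ of the signs. This is \eqref{eq:cube}.

For general $X$, choose $n$ with $nh_n\geqslant1/\lambda$, which is possible because $\sum h_j=1$. Let $Z\subset\R^n$ be the image of $X$ under $x\mapsto(\sqrt{h_j}\,x_j)_{j\leqslant n}$. By Markov's inequality, $Z-Z$ contains the Gaussian vector $(cw/\lambda)(h_j^{3/2}z_j)_{j\leqslant n}$ with probability at least $1/2$. Bounding its density gives $\vol(Z-Z)^{1/n}\geqslant cwh_n^{3/2}/\lambda$.

The Rogers--Shephard inequality~\cite{rs} states that $\vol(Z-Z)\leqslant4^n\vol(Z)$. The convolution $1_Z*1_Z$ has integral $\vol(Z)^2$ and is supported on $2Z$. So for some $a'$, the symmetric body $Y=(Z-a')\cap(a'-Z)$ has volume at least $2^{-n}\vol(Z)$. By (ii) and (iii), there is $A\succ0$ with
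\[
\E\|Az\|_Y\leqslant1,\qquad(\det A)^{1/n}\geqslant cwh_n^{3/2}/\lambda^2.
\]
Let $\alpha_1\geqslant\dots\geqslant\alpha_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_j\in\R^n\subseteq\R^d$. The geometric mean of the numbers $j^{3/2}\alpha_j$ is at least $(n/e)^{3/2}(\det A)^{1/n}$. Hence some $k$ has $k^{3/2}\alpha_k\geqslant cw/\lambda^{7/2}$. By contraction and Markov's inequality, $a'+(\alpha_k/11)\sum_{j\leqslant k}\sigma_ju_j\in Z$ for $7/8$ of the signs. This gives \eqref{eq:cube} with $p_j=1/k$ and $\rho=k^{3/2}\alpha_k/11$.

\paragraph{The instances.}
Put $\tau=1/(100\sqrt T)$, $t_j=\tau/\sqrt{p_j}$ and $b_j=\rho p_j^{3/2}$. Let $q_j(x)=\ip{H^{1/2}u_j}{x}-a_j$, and define
\[
F_\sigma(x;z)=2\sum_jt_j(|q_j(x)|-b_j)_+-\Bigl\langle\sum_j\sigma_jt_ju_j+\frac z2,\;H^{1/2}x\Bigr\rangle.
\]
Up to a constant, its mean is $\sum_jt_j[2(|q_j|-b_j)_+-\sigma_jq_j]$. The $j$-th bracket has minimum $-b_j$, attained at $q_j=\sigma_jb_j$. It is nonnegative when $\sigma_jq_j\leqslant0$. Let $\hat\sigma_j$ be the sign of $q_j(\hat x)$. For every $\sigma$ satisfying \eqref{eq:cube}, the error of $\hat x$ is thus at least
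\begin{equation}\label{eq:loss}
\tau\rho\sum_jp_j1\{\hat\sigma_j\neq\sigma_j\}.
\end{equation}

A call at $(x,x')$ reveals only the projection of $\sum\sigma_jt_ju_j+z/2$ onto the span of $H^{1/2}x$ and $H^{1/2}x'$. Let $\Pi$ be the projector onto this span. Flipping $\sigma_j$ changes the law of the answer by Kullback--Leibler divergence at most $8t_j^2\|\Pi u_j\|^2$. The $p_j$-weighted sum of these divergences is at most $16\tau^2$.

Let $\mathbb P_\sigma$ be the law of the transcript, and let $\sigma^j$ be $\sigma$ with its $j$-th sign flipped. The chain rule, Pinsker's inequality and Cauchy--Schwarz give
\[
\sum_jp_j\operatorname{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})\leqslant\sqrt{8\tau^2T}\leqslant0.03.
\]
Pair each $\sigma$ with $\sigma^j$, as in Assouad's lemma. For uniform $\sigma$, the sum in \eqref{eq:loss} then has expectation at least $\frac12\sum p_j-0.015$.

To make the losses Lipschitz, replace $z$ by $0$ whenever $\|H^{1/2}z\|>1+\sqrt{2\ln(100T)}$. This leaves the mean objective unchanged. By Gaussian concentration, it alters the transcript with probability at most $0.01$. Discard also the signs that violate \eqref{eq:cube}. The remaining expectation is at least
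\[
\bigl(\tfrac12-\tfrac18-0.01\bigr)\textstyle\sum_jp_j-0.015\geqslant\tfrac18.
\]
Some instance therefore has expected error at least $\tau\rho/8\geqslant cw/(\Lambda\sqrt T)$.

The deterministic part of $F_\sigma$ has Lipschitz constant at most $3(\sum t_j^2)^{1/2}\leqslant3\sqrt2\,\tau d\leqslant1$. So the truncated losses are $C\sqrt{\ln T}$-Lipschitz, and $\Delta\leqslant Cw\sqrt{\ln T}$ by \eqref{eq:width}. Their noise is additive, with covariance at most $H$. This proves (a). Dividing the losses by $C\sqrt{\ln T}$ proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:online}}\label{app:online}

\paragraph{The body.}
Let $D$ be the largest power of two with $D^3\leqslant d$. To each sign string $a$ of length less than $D$, attach an independent vector $u_a\sim\mathcal N(0,I/d)$. A string $\sigma\in\{\pm1\}^D$ defines a path through its prefixes $\sigma_{<t}$, for $t=1,\dots,D$.

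Any two paths visit at most $2D$ nodes. A $d\times q$ matrix with independent $\mathcal N(0,1/d)$ entries has all singular values within $(\sqrt q+s)/\sqrt d$ of $1$, except with probability $2e^{-s^2/2}$~\cite{ds}. Take $s=3\sqrt D$ and a union bound over the $4^D$ pairs of paths. We can then fix the vectors so that, for each pair, the Gram matrix of the visited nodes is within $C\sqrt{D/d}$ of the identity in operator norm. Define
\[
x(\sigma)=\sum_{t=1}^D\sigma_tu_{\sigma_{<t}},\qquad X_0=\conv\{\pm x(\sigma):\sigma\in\{\pm1\}^D\}.
\]
Let $U_\sigma$ be the $D\times d$ matrix with rows $\sigma_tu_{\sigma_{<t}}^\top$. The Gram bound gives, for all $\sigma,\sigma'$,
\begin{equation}\label{eq:prefix}
U_\sigma x(\sigma')=p+e,\qquad\|e\|\leqslant CD/\sqrt d.
\end{equation}
Here $p$ is the all-ones vector if $\sigma'=\sigma$. Otherwise $p=1_{[1,k-1]}-e_k$, where $k$ is the first index at which the two strings differ.

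\paragraph{Every path fits in an ellipsoid of small width.}
Let $m=1+\log_2D$. Let $B$ be the matrix whose rows are the indicators of the dyadic intervals of $\{1,\dots,D\}$, and set
\[
\Gamma=m(B^\top B)^{-1},\qquad\Sigma_\sigma=U_\sigma^\top\Gamma U_\sigma.
\]
Each index lies in $m$ dyadic intervals, so $e_t^\top\Gamma^{-1}e_t=1$. Hence
\[
\ip{u_{\sigma_{<t}}}{x}^2=\ip{e_t}{U_\sigma x}^2\leqslant\|x\|_{\Sigma_\sigma}^2\qquad\text{for all }x,
\]
which means that $u_{\sigma_{<t}}\in\Sigma_\sigma^{1/2}\B$.

Singletons are dyadic intervals, so $\Gamma\preceq mI$. Each of the $D+1$ possible vectors $p$ is a signed sum of at most $m$ distinct rows of $B$. Since $B(B^\top B)^{-1}B^\top$ is a projector, $\|p\|_\Gamma^2\leqslant m^2$. By \eqref{eq:prefix},
\[
w_{X_0}(\Sigma_\sigma)\leqslant m\sqrt{2\ln(2D+2)}+\sqrt{mD}\cdot CD/\sqrt d\leqslant C\ln^{3/2}d.
\]
Take $X=X_0+\epsilon\B$ and replace each $\Sigma_\sigma$ by $\Sigma_\sigma+\epsilon I$. There are finitely many paths, so the width bound persists for small $\epsilon>0$.

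\paragraph{The losses.}
Use $D$ phases of $n=\lfloor T/D\rfloor$ rounds each, and zero losses in any remaining rounds. In phase $t$, each loss vector is $-\chi u_{\sigma_{<t}}$ for a fresh uniform sign $\chi$. Let $S_t$ be the sum of the signs in this phase. Set $\sigma_t=1$ if $S_t\geqslant0$, and $\sigma_t=-1$ otherwise.

This sequence is generated independently of the learner, whose expected total loss is zero. For large $d$, \eqref{eq:prefix} shows that every entry of $U_\sigma x(\sigma)$ is at least $1/2$. The point $x(\sigma)$ therefore has total loss at most $-\frac12\sum_t|S_t|$. As $\E|S_t|\geqslant\sqrt{n/2}$, the expected regret is at least $c\sqrt{DT}\geqslant cd^{1/6}\sqrt T$.

Some fixed realization of the signs attains this value. Its losses lie in the ellipsoid of its own path, which has width at most $C\ln^{3/2}d$.\qed

\end{document}
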